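# How Many Solutions Can a Canonical Reverse-Polar Problem Have?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Canonical Reverse Polar problem (CRP) is obtained from the canonical DC problem (CDC) by adding one linear term to the objective function. We ask how many solutions this term can create when the two convex sets of the problem are polytopes in $\mathbb R^n$. If each has at most $N$ vertices, (CDC) has at most $N$ strict local minima. For (CRP), with $N\ge 2n+4$, we prove that the maximum is $\Theta(N^2)$ for $n=3$ and $\Theta(N^3)$ for every $n\ge4$, and that these orders are attained by isolated *global* minima. If each polytope has at most $m\ge4n$ facets and $n\ge 3$ is odd, the maximum is $(\Theta(m/n))^{n-1}$, which doubles the exponent of the bound for (CDC). For even $n\ge4$ the exponent lies between $n-2$ and $n-1$. We also give two worst-case senses in which the exact optimality test of (CRP) resists reduction to its separable counterpart.

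**Keywords:** *Canonical reverse-polar problems, local minima, bilinear programming, Upper Bound Theorem*

## 1 Introduction

A basic measure of the nonconvexity of a class of problems is the number of local minima that its members can have. For the canonical DC problem

$$(CDC)\qquad \min\{\,dx \mid x\in\Omega\setminus\operatorname{int}C\,\}$$

with polyhedral data, this number is easy to bound: the problem splits into one linear program for each vertex of the polar $\Gamma=C^*$. Bigi, Frangioni and Zhang [4] (see also [5]) introduced the generalization

$$(CRP)\qquad \min\{\,dx+ew \mid x\in\Omega,\ w\in\Gamma,\ xw\ge1\,\},$$

which gives back (CDC) for $e=0$. Their algorithms test a feasible value $\gamma$ by calling an oracle for

$$(\overline{OC}_\gamma)\qquad \max\{\,zv-1 \mid z\in S,\ v\in Q,\ dz+ev\le\gamma\,\},$$

where $S\supseteq\Omega$ and $Q\supseteq\Gamma$ are typically polytopes. For $e=0$ the feasible set of this problem is a product, while for $e\neq0$ a single constraint couples the two factors. It is suggested in [4] that this should make little difference to the practical cost. This leads us to the following question.

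**Question 1.1** How many strict local minima can a polyhedral (CRP) have?

The table summarizes our answer. The bounds for (CRP) in the first two rows assume $N\ge2n+4$ and have absolute constants. In the last two rows $n\ge3$ is fixed.

| size of $\Omega$ and of $\Gamma$ | (CDC) | maximum for (CRP) |
|---|---|---|
| $N$ vertices, $n=3$ | $\le N$ | $\Theta(N^2)$ |
| $N$ vertices, $n\ge4$ | $\le N$ | $\Theta(N^3)$ |
| $m$ facets, $n$ odd | $O(m^{(n-1)/2})$ | $\Theta(m^{n-1})$ |
| $m$ facets, $n$ even | $O(m^{n/2})$ | order between $m^{n-2}$ and $m^{n-1}$ |

The instances giving the lower bounds satisfy the standing assumptions of [4]. In the first two rows the minima we construct are all global. In the third row their number has the same order as the largest possible number of faces of $\Omega\times\Gamma$. We do not close the gap in the last row.

The first construction also gives worst-case results on the exact optimality test. Already in $\mathbb R^3$, branching combined with Lagrangian relaxation of the coupling constraint may need on the order of $N^2$ separable subproblems, where one suffices for (CDC). In unrestricted dimension, given the table of scalar products, the test takes $O(N^2\log N)$ operations for $e=0$, but it is as hard as the Negative Triangle problem in general.

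We know of no earlier count of the solutions of (CRP), but several ingredients have precedents. Hillestad and Jacobsen [7] located solutions of reverse convex programs on edges. Reductions to low-dimensional faces for one bilinear or quadratic constraint appear in [6, 14]. Kalantari [9] constructed quadratic functions with exponentially many local maxima, and polytopes projecting onto polygons inscribed in a parabola underlie the hardness proofs in [10, 12]. Amenta and Ziegler [2] showed that planar projections can have as many vertices, in order, as the Upper Bound Theorem allows. We need such a projection with its vertices exactly on a parabola. We obtain it from a many-fold version of the reflection constructions of [3, 8] and of the sawtooth expansion of the square used in [16].

Section 2 locates the local minima, and Section 3 bounds their number. Section 4 contains the two constructions. Section 5 deals with the oracle.

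## 2 Notations and Basic Properties

We write $xw$ for the scalar product. The sets $\Omega,\Gamma\subset\mathbb R^n$, $n\ge2$, are polytopes with $0$ in their interiors, and

$$D(\gamma)=\{(x,w)\in\Omega\times\Gamma\mid dx+ew\le\gamma\}.$$

The *cost* of $(x,w)$ is $dx+ew$. A feasible point is a *strict local minimum* if all other feasible points in some neighborhood have larger cost. A feasible instance is *admissible* if

$$dx+ew>0\ \text{ at every feasible point},\tag{1}$$

$$v(CRP)=\inf\{dx+ew\mid x\in\Omega,\ w\in\Gamma,\ xw>1\},\tag{2}$$

where $v(\cdot)$ is the optimal value. In our setting these conditions imply the other standing assumptions of [4]. The upper bounds do not use them.

Given $m\ge n+1$, let $U_j=2\binom{m}{\lfloor j/2\rfloor}$ for $j\le n$. By the Upper Bound Theorem [11], a $j$-dimensional polytope with at most $m$ facets has at most $U_j$ vertices and at most $jU_j/2$ edges.

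### 2.1 Local Minima of Problem (CDC)

**Proposition 2.1** *Problem (CDC) has at most as many strict local minima as $\Gamma$ has vertices.*

*Proof:* The feasible set is the union of the polytopes $\{x\in\Omega\mid xv\ge1\}$ over the vertices $v$ of $\Gamma$. A strict local minimum is the unique minimizer of $dx$ on any of these polytopes that contains it. $\square$

### 2.2 Local Minima of Problem (CRP)

We repeatedly use the following fact: a vertex of the intersection of a polytope of positive dimension with a halfspace lies on an edge of the polytope.

**Lemma 2.1** *Let $(x,w)$ be a strict local minimum of (CRP). Then $x$ is the unique solution of $\min\{dz\mid z\in\Omega,\ zw\ge1\}$, and it lies on an edge of $\Omega$. The symmetric statement holds for $w$.*

*Proof:* A strict local minimum of a linear program is its unique solution, and hence a vertex of its feasible set. $\square$

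**Lemma 2.2** *Let $E\subseteq\Omega$ and $F\subseteq\Gamma$ be nondegenerate segments. The rectangle $E\times F$ contains at most six strict local minima of (CRP), and at most two of them lie in its relative interior. If one lies there, then $xw-1$ is positive at some corner of the rectangle and negative at another.*

*Proof:* By Lemma 2.1, each of the four sides contains at most one strict local minimum.

In affine coordinates $(s,t)$ on the rectangle, $q=xw-1$ equals $\kappa st$ plus an affine function. Fix a direction $u\ne0$ along which the cost is constant. At an interior strict local minimum, $q$ must be negative at all other nearby points of the line with direction $u$. Hence at this minimum

$$q=0,\qquad \partial_uq=0,\qquad \kappa u_1u_2<0.$$

The equation $\partial_uq=0$ then defines a line with direction $(u_1,-u_2)$. On this line $q$ is a quadratic with leading coefficient $-\kappa u_1u_2\ne0$, so it has at most two zeros.

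Finally, the value of $q$ at an interior point is a convex combination, with positive weights, of its values at the corners. Since $q$ takes both the value zero and negative values in the interior, the corner values have both signs. $\square$

## 3 Upper Bounds

Lemmas 2.1 and 2.2 reduce the count to pairs of edges. With $N$ vertices there can be on the order of $N^4$ such pairs, but each edge has only $O(N)$ possible partners.

**Theorem 3.1** *If $\Omega$ and $\Gamma$ have at most $N$ vertices each, then (CRP) has at most $9N^3$ strict local minima. For $n=3$ it has at most $54N^2$.*

*Proof:* Fix an edge $E=[z,z']$ of $\Omega$ and let $\pi(v)=(zv,\,z'v,\,ev)$. The polytope $\pi(\Gamma)$ has dimension between one and three and at most $N$ vertices, so it has at most $3N$ edges. For each of these edges choose a segment of $\Gamma$ that $\pi$ maps onto it.

Let $(x,w)$ be a strict local minimum with $x=(1-\lambda)z+\lambda z'\in E$. By Lemma 2.1, $\pi(w)$ is the unique minimizer of $y_3$ on

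$$\{y\in\pi(\Gamma)\mid(1-\lambda)y_1+\lambda y_2\ge1\},$$

so it lies on an edge of $\pi(\Gamma)$. The segment chosen for this edge contains a point $w'$ with $\pi(w')=\pi(w)$. The uniqueness in Lemma 2.1 gives $w'=w$.

By Lemma 2.2, at most $18N$ strict local minima therefore have $x\in E$. The polytope $\Omega$ has at most $N^2/2$ edges, and at most $3N$ if $n=3$. $\square$

**Theorem 3.2** *If $\Omega$ and $\Gamma$ have at most $m$ facets each, then (CRP) has at most*

$$5nU_nU_{n-1}\le (cm/n)^{n-1}$$

*strict local minima, where $c$ is an absolute constant.*

*Proof:* By Lemma 2.1, each of $x$ and $w$ determines the other. Hence at most $2U_n$ strict local minima have $x$ or $w$ at a vertex.

Every other one lies in the relative interior of a product $E\times F$ of edges. By Lemma 2.2, some side of this rectangle joins a corner with $xw>1$ to a corner with $xw\le1$. Suppose this side is $\{z\}\times F$, with $z$ an endpoint of $E$. There are at most $nU_n$ choices of $(E,z)$.

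For fixed $z$ and small $\sigma>0$, the edges $[v,v']$ of $\Gamma$ with $zv>1\ge zv'$ give distinct vertices of the section $\{y\in\Gamma\mid zy=1+\sigma\}$. So there are at most $U_{n-1}$ choices of $F$.

Adding the symmetric case and allowing two minima per rectangle, we get the bound $2U_n+4nU_nU_{n-1}\le5nU_nU_{n-1}$. The last inequality of the statement follows from $\binom mj\le(3m/j)^j$ and $\lfloor n/2\rfloor+\lfloor(n-1)/2\rfloor=n-1$. $\square$

**Remark 3.1** For $n=2$, Theorem 3.2 gives a linear bound, as for (CDC). Thus three is the first dimension in which the term $ew$ can produce a superlinear count.

## 4 Instances with Many Solutions

Both constructions place $x$ and $w$ on edges indexed by numbers $t$ and $t'$. Fixing the cost leaves one degree of freedom, namely how the cost is shared between $x$ and $w$. We arrange that $1-xw$ is then a square which vanishes for exactly one sharing, whatever $t$ and $t'$ are.

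### 4.1 The First Construction: Few Vertices

Let $T\subset(0,\frac12]$ have $\nu$ elements. For $n\ge4$ and $t\in T$ define

$$a_t=(1,\,1-t^2,\,t,\,0,\,0,\dots,0),\qquad b_t=(0,\,1-t^2,\,0,\,t,\,0,\dots,0),$$

and let

$$Jx=(x_2,\,x_1,\,2x_3,\,2x_4,\,x_5,\dots,x_n).$$

Take $dx=x_1$ and $ew=w_2$, so that the cost of $(x,Jx')$ is $x_1+x_1'$. For $n=3$ we replace the points $a_t$ by the single point $a_0$ and delete the third coordinate.

Any convex combination of these points and the origin can be written as

$$\hat x=\alpha\,\mathbb E[a_A]+\beta\,\mathbb E[b_B],\qquad \alpha+\beta+\theta=1,\quad\alpha,\beta,\theta\ge0,\tag{3}$$

where $A$ and $B$ are random elements of $T$ (with $A=0$ if $n=3$). We describe a second point $\hat x'$ by primed symbols, and take $A,B,A',B'$ independent.

**Lemma 4.1** *Let $\tau=1-\alpha-\alpha'$. Then $1-\hat xJ\hat x'=R(\tau)$, where*

$$\begin{aligned}R(\tau)={}&\tau\,(1-\beta\,\mathbb EB^2-\beta'\,\mathbb EB'^2)+\theta\,(\alpha'+\beta\,\mathbb EB^2)+\theta'(\alpha+\beta'\,\mathbb EB'^2)\\&+\alpha\alpha'\,\mathbb E(A-A')^2+\mathbb E(\beta B-\beta'B')^2.\end{aligned}\tag{4}$$

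*If $\tau\ge0$, then $R(\tau)\ge0$. Equality holds if and only if there are constants $s,t,t'$ such that*

$$A=A'=s,\quad B=t,\quad B'=t',\quad\theta=\theta'=0,\quad \beta=\alpha'=\frac{t'}{t+t'},\quad\beta'=\alpha=\frac t{t+t'}.\tag{5}$$

*Proof:* The second coordinate of $\hat x$ is $1-\theta-\alpha\,\mathbb EA^2-\beta\,\mathbb EB^2$. Expanding the product gives

$$\begin{aligned}1-\hat xJ\hat x'={}&\tau+\alpha'\theta+\alpha\theta'+\alpha\alpha'\,\mathbb E(A-A')^2\\&+\alpha'\beta\,\mathbb EB^2+\alpha\beta'\,\mathbb EB'^2-2\beta\beta'\,\mathbb E[BB'].\end{aligned}$$

Substituting $\alpha'=\beta+\theta-\tau$ and $\alpha=\beta'+\theta'-\tau$ in the second line yields (4).

The coefficient of $\tau$ in (4) lies in $[\frac12,1]$. So for $\tau\ge0$ all five terms are nonnegative. Suppose they all vanish; then $\tau=0$.

If $\alpha'=0$, then $\alpha=1$ and $\beta=0$. The third term gives $\theta'=0$, so $\beta'=1$ and the last term is positive, a contradiction. Hence $\alpha'>0$, and by symmetry $\alpha>0$. It follows that $\theta=\theta'=0$, $\beta=\alpha'$ and $\beta'=\alpha$.

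The last two terms now give $A=A'$ and $\beta B=\beta'B'$ almost surely. By independence the four variables are constant, which is (5). The converse is immediate. $\square$

For later use, let $x(\beta)=(1-\beta)a_s+\beta b_t$ and $w(\beta')=J\big((1-\beta')a_s+\beta'b_{t'}\big)$. The values in (5) satisfy $\beta t^2+\beta't'^2=tt'$, so (4) gives, at these values,

$$1-x(\beta+\lambda)\,w(\beta'+\lambda')=(1-tt')(\lambda+\lambda')+O(\lambda^2+\lambda'^2).\tag{6}$$

The cost of this pair is $1-\lambda-\lambda'$.

**Theorem 4.1** *Let $n\ge3$ and $N\ge2n+4$. There is an admissible instance of (CRP), with at most $N$ vertices in each polytope, whose number of optimal solutions is exactly*

$$(N-5)^2\ge N^2/4\quad\text{if }n=3,\qquad\qquad\lfloor(N-n-1)/2\rfloor^3\ge N^3/64\quad\text{if }n\ge4.$$

*Proof:* Take $\nu=N-5$ if $n=3$, and $\nu=\lfloor(N-n-1)/2\rfloor$ otherwise. Let $\Delta$ be a simplex with $0$ in its interior, and let $0<\varepsilon\le1$. Define $\Omega$ as the convex hull of $\varepsilon\Delta$ and the points introduced above, and let $\Gamma=J\Omega$. Both polytopes have at most $N$ vertices.

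Let $(x,Jx')$ be feasible with cost $1-\tilde\tau\le1$. Write $x=\hat x+\theta\varepsilon y$ and $x'=\hat x'+\theta'\varepsilon y'$, with $\hat x,\hat x'$ as in (3) and $y,y'\in\Delta$. For a constant $K$ independent of $\varepsilon$, both $|\tau-\tilde\tau|$ and $|xJx'-\hat xJ\hat x'|$ are at most $K\varepsilon(\theta+\theta')$. Therefore

$$0\ge1-xJx'\ge R(\tilde\tau)-2K\varepsilon(\theta+\theta').\tag{7}$$

The weights and distributions in (3) range over a compact set. As $\varepsilon\to0$, every cluster point of parameters arising in this way has $\tau\ge0$ and $R(\tau)\le0$. It thus satisfies (5), and in particular $\alpha,\alpha'\ge\min T$.

So for small $\varepsilon$, all these parameters satisfy $\alpha,\alpha'>2K\varepsilon$. Then (4) and (7) force $\theta=\theta'=0$. Hence $\tilde\tau=\tau$, and (5) holds.

Conversely, each pair given by (5) is feasible and has cost 1. Thus the optimal value is 1, and the optimal solutions are exactly these pairs. Different triples $(s,t,t')$ give different pairs, so there are $\nu^3$ of them, or $\nu^2$ if $n=3$.

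Condition (1) holds because the optimal value is positive. Condition (2) follows from (6) with $\lambda'=0$ and $\lambda\uparrow0$. $\square$

The optimal solutions are finitely many, so they are strict local minima. Hence Theorem 3.1 is sharp up to absolute constants.

### 4.2 The Second Construction: Few Facets

For $n=3$ the first construction is essentially a pyramid over a polygon inscribed in a parabola. We now replace the polygon by a polytope with few facets whose projection touches the parabola many times.

Fix integers $k\ge1$ and $M\ge2$. Let $H_j=M^{k-j}$, write $\bar\imath=i \bmod 2$, and define the affine functions

$$\psi_h(\xi,\eta)=\eta-2h\xi+h^2=(\eta-\xi^2)+(\xi-h)^2.$$

Let $P_0$ be the set of points $(\xi_1,\eta_1,\dots,\xi_k,\eta_k)$ that satisfy $0\le\xi_j\le MH_j$ for all $j$, together with

$$\psi_{iH_j}(\xi_j,\eta_j)\ge\psi_{\bar\imath H_j}(\xi_{j+1},\eta_{j+1})\qquad(j<k,\ \ i=0,\dots,M),\tag{8}$$

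$$\eta_k-(2i+1)\xi_k+i(i+1)\ge0\qquad(i=0,\dots,M-1).\tag{9}$$

These are $k(M+3)-1$ linear inequalities.

**Lemma 4.2** *On $P_0$ we have $\eta_1\ge\dots\ge\eta_k\ge0$ and $\eta_1\ge\xi_1^2$. The equality $\eta_1=\xi_1^2$ holds at exactly $M^k+1$ points, one for each $\xi_1\in\{0,1,\dots,M^k\}$.*

*Proof:* Let $\sigma_j=\eta_j-\xi_j^2$, and let $f_j(\xi)$ be the distance from $\xi$ to $2H_j\mathbb Z$. Write $\xi_j=(i+\lambda)H_j$ with $i\in\{0,\dots,M-1\}$ and $\lambda\in[0,1]$.

For $j<k$, add the inequalities (8) for $i$ and $i+1$ with weights $1-\lambda$ and $\lambda$. The term $\lambda(1-\lambda)H_j^2$ appears on both sides and cancels, leaving

$$\sigma_j\ge\sigma_{j+1}+\big(\xi_{j+1}-f_j(\xi_j)\big)^2.$$

For $j=k$, inequality (9) reads $\sigma_k\ge\lambda(1-\lambda)$. Hence all the $\sigma_j$ are nonnegative.

If $\sigma_1=0$, then all the $\sigma_j$ vanish, $\xi_{j+1}=f_j(\xi_j)$, and $\xi_k$ is an integer. Since $f_j(\xi)$ is an integer exactly when $\xi$ is, $\xi_1$ is an integer, and it determines the point.

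Conversely, take $\xi_1\in\{0,\dots,M^k\}$ and set $\xi_{j+1}=f_j(\xi_j)$, $\eta_j=\xi_j^2$. The bounds on $\xi_j$ hold, and (9) holds because $\xi_k$ is an integer. Inequality (8) holds because $f_j$ is 1-Lipschitz and $f_j(iH_j)=\bar\imath H_j$.

Finally, $\eta_j\ge\eta_{j+1}$ is (8) with $i=0$. $\square$

**Theorem 4.2** *Let $n\ge3$ and $m\ge4n$. There is an admissible instance of (CRP), with at most $m$ facets in each polytope, that has at least $(m/n)^{n-1}$ strict local minima if $n$ is odd, and at least $(m/n)^{n-2}$ if $n$ is even.*

*Proof:* Let $k=\lfloor(n-1)/2\rfloor$ and $M=\lfloor(m-3)/k\rfloor-3$. Then $M\ge2m/n-4\ge m/n$. We construct an instance with more than $M^{2k}$ strict local minima.

*Step 1: the polytopes.* For $0<\rho\le M^{-k}/2$ define on $P_0$

$$g=\rho\,(\xi_1-\tfrac12),\qquad r=\rho^2(\eta_1-\xi_1^2),\qquad G=g^2+r=\rho^2\psi_{1/2}(\xi_1,\eta_1).$$

The functions $g$ and $G$ are affine, $|g|\le\frac12$ and $r\ge0$. Let $P=\{p\in P_0\mid G\le2\}$, multiplied by $[-1,1]$ if $n$ is even. By Lemma 4.2, $P$ is a polytope in $\mathbb R^{n-1}$. It has at most $k(M+3)+2\le m-1$ facets.

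For small $\rho$, the polytope $P$ has an interior point $p_0$ with $g=0$ and $G=1$. To find it, take all $\xi_j=\frac12$, choose $\eta_k,\dots,\eta_2$ large in this order, and set $\eta_1=\frac14+\rho^{-2}$. The extra coordinate, if present, is 0. Let $y$ collect the $n-3$ coordinates of $p-p_0$ other than the first two.

For $\varepsilon>0$ and $(\beta,p,\beta',p')\in X_\varepsilon=([0,1+\varepsilon]\times P)^2$, set

$$x=(1-\beta,\ 1-\beta G,\ \beta g,\ \varepsilon\beta y),\qquad w=(1-\beta'G',\ 1-\beta',\ 2\beta'g',\ \varepsilon\beta'y'),$$

where primed functions are evaluated at $p'$. These points fill two pyramids $\Omega$ and $\Gamma$ over affine copies of $P$, each with at most $m$ facets. The origin corresponds to $(1,p_0)$, so it is interior to both. The parametrization is a homeomorphism away from the apexes.

With $dx=x_1$ and $ew=w_2$, the cost is $1-\tau$, where $\tau=\beta+\beta'-1$. Write $\Psi_\varepsilon=xw=\Psi_0+\varepsilon^2\beta\beta'\,yy'$.

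*Step 2: the limit problem.* We minimize the cost on $X_0$ subject to $\Psi_0\ge1$. Using $1-\beta=\beta'-\tau$ and $1-\beta'=\beta-\tau$, we get

$$\begin{aligned}1-\Psi_0&=\tau+(1-\beta)\beta'G'+(1-\beta')\beta G-2\beta\beta'gg'\\&=\tau(1-\beta g^2-\beta'g'^2)+(\beta g-\beta'g')^2+(1-\beta)\beta'r'+(1-\beta')\beta r.\end{aligned}\tag{10}$$

A point of cost at most 1 is therefore feasible exactly when the four terms vanish. In that case $\tau=0$.

If $\beta=0$, then $\beta'=1$ and $g'=r'=0$, which Lemma 4.2 excludes. By symmetry $0<\beta,\beta'<1$. It follows that $r=r'=0$, $gg'>0$ and $\beta=g'/(g+g')$.

Thus the optimal value is 1. By Lemma 4.2, the minimizers form $M^{2k}+1$ disjoint compact sets $Z_i$, one for each pair $(\xi_1,\xi_1')$ in $\{1,\dots,M^k\}^2\cup\{(0,0)\}$. On these sets, (10) gives $\partial\Psi_0/\partial\beta\le-\frac12$.

*Step 3: perturbation.* Choose relatively open sets $O_i\supseteq Z_i$ in $X_0$ with disjoint closures. Take them so small that $0<\beta,\beta'<1$ and $\partial\Psi_0/\partial\beta\le-\frac14$ on the closures. They are then relatively open in every $X_\varepsilon$. There is $\kappa>0$ such that, for all small $\varepsilon>0$:

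(a) every feasible point of $X_\varepsilon$ has cost greater than $\frac12$, and greater than $1+2\kappa$ if it lies outside $\bigcup_iO_i$;

(b) every $O_i$ contains a feasible point of cost less than $1+\kappa$;

(c) $\partial\Psi_\varepsilon/\partial\beta<0$ on every $O_i$.

Here (a) follows from Step 2 by compactness. For (b), decrease $\beta$ slightly at a point of $Z_i$ to obtain $\Psi_0>1$; this inequality persists for small $\varepsilon$. Property (c) holds by continuity. Fix such an $\varepsilon$.

Let $K_i$ be the compact set of feasible pairs $(x,w)$ whose parameters lie in the closure of $O_i$. Almost every linear function has a unique minimizer on $K_i$, because the support function of $K_i$ is differentiable almost everywhere. We can therefore perturb $(d,e)$ so that the minimizer on each $K_i$ is unique, while (a) and (b) remain true.

By (a) and (b), this minimizer has its parameters in $O_i$. Hence it is a strict local minimum of (CRP), and different $i$ give different minima.

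Condition (1) follows from (a). Every optimal solution lies in some $O_i$, so condition (2) follows from (c). $\square$

**Remark 4.1** For odd $n\ge3$ and $m\ge4n$, Theorems 3.2 and 4.2 determine the maximum up to a factor $c^{n-1}$. For even $n\ge4$ they leave a further factor $m/n$ undecided. Also, unlike Theorem 4.1, Theorem 4.2 does not claim that the minima are global, since Step 3 breaks the ties.

## 5 Consequences for the Oracle

The results of this section concern the exact test in the worst case. They say nothing about typical instances or about the positive tolerances allowed in [4].

### 5.1 Reduction to Separable Problems

A natural way to remove the coupling constraint is to branch and to dualize it in each branch. Call a *separable cover* at level $\gamma$ a finite family of closed sets $S_i\subseteq\Omega$, $Q_i\subseteq\Gamma$ and multipliers $\mu_i\ge0$ such that the products $S_i\times Q_i$ cover $D(\gamma)$ and

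$$zv-1\le\mu_i(dz+ev-\gamma)\qquad\text{on }S_i\times Q_i.\tag{11}$$

Such a cover proves the optimality condition of [4], namely that $zv\le1$ on $D(\gamma)$. If $e=0$ and this condition holds, one piece suffices, because $D(\gamma)$ is itself a product.

**Proposition 5.1** *For a suitable $T$, every separable cover of the instance of Theorem 4.1 at its optimal level has at least $N^2/32$ pieces.*

*Proof:* Let $T$ consist of the first $\nu$ primes, each divided by twice the largest. The products $tt'$ then take $\nu(\nu+1)/2\ge N^2/32$ distinct values.

Fix a solution (5). For small $\lambda>0$, the pairs $(x(\beta+\lambda),w(\beta'-\lambda))$ belong to $D(1)$. Some piece $S_i\times Q_i$ contains them for a sequence $\lambda\downarrow0$, and hence also for $\lambda=0$.

Being a product, this piece also contains $(x(\beta+\lambda),w(\beta'))$ and $(x(\beta),w(\beta'-\lambda))$. At these two points, (6) and (11) give

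$$\pm\lambda(1-tt')+O(\lambda^2)\ge\pm\lambda\mu_i.$$

Thus $\mu_i=1-tt'$, and distinct products require distinct pieces. $\square$

### 5.2 The Cost of One Call

Suppose that $S$ and $Q$ are the convex hulls of $z_1,\dots,z_N$ and $v_1,\dots,v_N$. Here they need not be full-dimensional. The input consists of $\gamma$ and the numbers $z_iv_j$, $dz_i$, $ev_j$.

**Proposition 5.2** *Problem $(\overline{OC}_\gamma)$ can be solved with $O(N^2\log N)$ arithmetic operations if $e=0$, and with $O(N^3\log N)$ in general.*

*Proof:* The convex hull of $N$ points in dimension at most three can be computed with $O(N\log N)$ operations [13]. If $e=0$, for each $j$ we solve a linear program on the planar hull of the points $(dz_i,z_iv_j)$.

In general, start from a maximizer and replace $z$ by a vertex solution of the linear program with $v$ fixed. Then $z\in[z_i,z_{i'}]$ for some $i,i'$. With $z$ fixed, we may likewise assume that $\pi(v)=(z_iv,\,z_{i'}v,\,ev)$ lies on a face of $\pi(Q)$ of dimension at most one.

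So it suffices, for each pair $i,i'$, to compute $\pi(Q)$ and to solve $O(N)$ quadratic problems of constant size. $\square$

The *Negative Triangle* problem asks whether three $\nu\times\nu$ integer matrices, with entries polynomially bounded in $\nu$, satisfy $X_{ij}+Y_{jl}+Z_{il}<0$ for some $i,j,l$. It is equivalent to all-pairs shortest paths under subcubic reductions [15], and an exponent below 3 has been reached only recently [1].

**Theorem 5.1** *Negative Triangle reduces, with $O(\nu^2)$ operations on numbers of $O(\log\nu)$ bits, to deciding whether $v(\overline{OC}_1)>0$ for one instance with $N=2\nu+1$ and $n=2\nu+4$.*

*Proof:* Replace $X,Y,Z$ entrywise by $-2X-1$, $-2Y$, $-2Z$. All triangle sums are now odd, and we must decide whether one is positive. Let $W\ge1$ bound the absolute values of the entries. For a small absolute rational constant $c_0>0$, put

$$\delta=\frac{c_0}{\nu W},\qquad\zeta=\frac{\delta^2}5,\qquad t_i=\frac14+i\delta\quad(i=1,\dots,\nu).$$

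Start from the generators $0,a_{t_i},b_{t_i}$ of $S$ in $\mathbb R^4$ and their images under $J$ as generators of $Q$, with $d,e$ as in Section 4.1. We add $\zeta/W$ times $X_{ij}$, $Y_{jl}$, $Z_{il}$ to the products $b_{t_j}Ja_{t_i}$, $b_{t_j}Jb_{t_l}$, $a_{t_i}Jb_{t_l}$, respectively. To realize this, append $2\nu$ coordinates, holding distinct unit vectors for the nonzero generators of $S$ and the required corrections for the generators of $Q$.

Describe $z$ and $v$ as in (3). For constant $A=t_i$, $B=t_j$, $A'=t_{i'}$, $B'=t_l$, Lemma 4.1 gives

$$zv-1=-R(\tau)+\frac\zeta W\,\Phi,\qquad\Phi=\beta\alpha'X_{i'j}+\beta\beta'Y_{jl}+\alpha\beta'Z_{il},\qquad|\Phi|\le W.$$

For general distributions, $zv-1$ is the expectation of this expression. The coupling constraint $\tau\ge0$ involves only the weights. So it suffices to consider constant variables.

Suppose that $\tau\ge0$ and $R(\tau)<\zeta$. Then each of the five terms in (4) is less than $\zeta$, which gives:

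- $\tau<2\zeta$;
- $\theta^2<3\zeta$, because $\alpha'\ge\theta-\tau$, and likewise $\theta'^2<3\zeta$;
- $|\beta-\beta'|\le4(\sqrt\zeta+\nu\delta)$.

Moreover $\beta+\beta'=1+\tau-\theta-\theta'$. Hence, for small $c_0$, the weights $\alpha,\beta,\alpha',\beta'$ are all within $1/(100W)$ of $\frac12$. In particular $\alpha\alpha'\ge\frac15$, so $(t_i-t_{i'})^2<5\zeta=\delta^2$ and $i=i'$. Consequently

$$\big|\Phi-\tfrac14(X_{ij}+Y_{jl}+Z_{il})\big|\le\tfrac3{50},$$

and $\Phi$ has the sign of the odd integer $X_{ij}+Y_{jl}+Z_{il}$.

If $zv>1$ at a feasible point, then $R(\tau)<\zeta$ and $\Phi>0$, so some triangle sum is positive. Conversely, suppose the sum for $(i,j,l)$ is positive. The point (5) with $(s,t,t')=(t_i,t_j,t_l)$ has $\tau=R(\tau)=0$. Hence $\Phi>0$ and $zv>1$ there. $\square$
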